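# Exact Causal Discovery with a Tight Trade-off between Samples and Search Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact score-based search recovers causal structure under assumptions weaker than faithfulness, but its cost on data sampled from a sparse causal model has remained unknown. We determine this cost for linear Gaussian models with random parameters and bounded covariance, when the search is restricted to a sound super-structure of bounded degree. With $d$ variables and $n=d^{\alpha}$ samples, $0<\alpha<2$, optimizing BIC takes time $\exp(d^{1-\alpha/2\pm o(1)})$, that is, roughly $\exp(d/\sqrt n)$. For $\alpha>2$ it takes polynomial time. The upper bound is attained by an algorithm that returns a global optimum on every input and uses the statistical assumptions only for speed. The lower bound assumes the randomized exponential time hypothesis. It holds for faithful distributions with standard simulation parameters, even if the true DAG is revealed.

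## 1 Introduction

Methods for causal discovery from observational data have to balance the strength of their assumptions against the amount of computation they need.

Constraint-based and greedy methods are fast. On sparse graphs, variants of PC and GES find the true Markov equivalence class (MEC) in polynomial time, given faithfulness in the large sample limit [4] or strong faithfulness with finite samples [10]. Strong faithfulness often fails on large graphs [22], and these methods do not certify that their output has the best score.

Exact methods, such as dynamic programming [11] and A* [24], do return the best score. Ng, Zheng, Zhang and Zhang [12] showed that exact search with BIC is consistent precisely under the sparsest Markov representation (SMR) assumption [16]. To scale it up, they used the support of the inverse covariance matrix as a super-structure [14], obtaining A\*-SS, and proposed a faster local method, Local A\*. They left the computational complexity open, and observed that the two methods usually agree. Their simulations also showed that one weak form of faithfulness, single unshielded-collider-faithfulness (SUCF), comes ever closer to failing as graphs grow.

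Existing complexity results do not settle the cost of exact search on such data. Search within a super-structure is polynomial at bounded treewidth and NP-hard at degree four [13], but that reduction, like the one in [2], constructs the input adversarially. The large-sample hardness result of [3] uses hidden variables. Wienöbst et al. [23] stress that the standard hardness constructions do not cover the usual setting of causal discovery. To our knowledge, the published guarantees for exact search in a general bounded-degree super-structure are exponential in $d$, whatever the finite sample size. Additional data are known to reduce computation in other problems [1, 18].

**Contributions.** We show that the exponent in the cost of exact search is, up to lower-order factors, the number $d/\sqrt n$ of approximate violations of faithfulness that random parameters can be expected to produce.

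- We give a polynomial-time certificate that bounds the distance from a candidate DAG to every global optimum. It makes no assumption on how the data arose (Theorem 1).
- We obtain an always-exact algorithm whose running time is $\mathrm{poly}(d,n)\exp(d\,n^{-1/2+o(1)})$ with high probability (Theorem 2). It needs neither strong faithfulness nor a lower bound on the edge weights.
- We prove a matching lower bound for the parameter distribution used in the experiments of [12]. The reduction chooses only the graph. The parameters and the sample are random (Theorem 3).

**Paper organization.** Section 2 fixes the setting. Section 3 presents the certificate and the algorithm, Section 4 gives the lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Exact Search with a Super-Structure

Let $\Gamma$ be an undirected graph on $V=\{1,\dots,d\}$ with maximum degree at most $\Delta$. Write $\Gamma(v)$ for the neighbors of $v$ and $\Gamma_r(v)$ for the ball of radius $r$ around $v$. The search space $\mathcal D(\Gamma)$ consists of the DAGs whose skeleton lies in $\Gamma$. For a DAG $H$, let $|H|$ be its number of edges and $\mathrm{fa}_H(v)=\mathrm{pa}_H(v)\cup\{v\}$.

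The *pattern* of a DAG is its set of adjacencies and v-structures. It determines the MEC. We view patterns as subsets of the set $\mathcal U$ of edges and two-edge paths of $\Gamma$, so $|\mathcal U|\le\Delta^2d$. Let $\mathrm{dist}$ be the size of the symmetric difference of two such subsets, and apply it to DAGs through their patterns. In polynomial time one can decide whether a subset of $\mathcal U$ is a pattern and, if so, find a DAG that has it [7].

For a covariance matrix $\Sigma$, we write $\Sigma_A$ for a principal submatrix, $\Sigma_{v|A}$ for a conditional variance, and $\rho_\Sigma(v,u\mid A)$ for a partial correlation. Brackets $[\,\cdot\,]$ pad a submatrix with zeros. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm Fr}$.

Let $S=\frac1n\sum_k X^{(k)}X^{(k)\top}$ be the sample covariance. We require each $S_{\Gamma_1(v)}$ to be nonsingular, so that the score is defined. *Exact search* minimizes

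$$f(H)=\sum_v\log S_{v|\mathrm{pa}_H(v)}+\lambda|H|,\qquad \lambda=\gamma\,\frac{\log n}{n},$$

over $\mathcal D(\Gamma)$. Here $\gamma\ge1$ is fixed, and $\gamma=1$ gives BIC. The score depends only on the pattern. The fitted precision and covariance matrices of $H$ are

$$\hat\Theta_H=\sum_v\Big(\big[S_{\mathrm{fa}_H(v)}^{-1}\big]-\big[S_{\mathrm{pa}_H(v)}^{-1}\big]\Big),\qquad \hat\Sigma_H=\hat\Theta_H^{-1}. \tag{1}$$

They satisfy $\operatorname{tr}(S\hat\Theta_H)=d$ and $f(H)=-\log\det\hat\Theta_H+\lambda|H|$.

### 2.2 Linear Structural Equation Model with Random Parameters

The data are $n$ independent draws from $X_v=\sum_{u\in\mathrm{pa}_G(v)}\beta_{uv}X_u+N_v$, with independent noises $N_v\sim\mathcal N(0,\sigma_v^2)$. The covariance is $\Sigma$, and $\Theta=\Sigma^{-1}$ has off-diagonal entries

$$\Theta_{uv}=-\beta_{uv}\sigma_v^{-2}-\beta_{vu}\sigma_u^{-2}+\sum_w\beta_{uw}\beta_{vw}\sigma_w^{-2}. \tag{2}$$

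As in smoothed analysis [19], the graph is arbitrary and the numbers are random.

**Assumption 1 (Sound super-structure).** The graphs $G$ and $\Gamma$ are fixed, and $G\in\mathcal D(\Gamma)$.

**Assumption 2 (Random parameters).** The edge weights and noise variances are independent and have densities at most $K$. Moreover, $|\beta_{uv}|\le K$ and $1/K\le\sigma_v^2\le K$.

An example is the *benchmark distribution* of [12]: weights uniform on $[-0.8,-0.2]\cup[0.2,0.8]$ and variances uniform on $[1,2]$. Under Assumption 2, faithfulness holds almost surely.

Throughout, $c$ and $C$ denote positive constants independent of $d$, $n$ and the graphs. Upper bounds on time count real arithmetic operations.

## 3 Certified Exact Search

### 3.1 A Local Certificate of Global Optimality

A competitor can beat a candidate $F$ by ignoring a dependence that $F$ predicts but that happens to be weak, or by fitting sampling noise. We count the places where either is possible. The first count uses local instances of adjacency- and orientation-faithfulness [17].

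**Definition 1 (Tests and margins).** A *test* of $F$ at $v$ is a triple $(v,u,A)$, with $A\subseteq\Gamma(v)$ and $u\notin A\cup\{v\}$, such that one of the following holds in $F$:

1. $u$ and $v$ are adjacent;
2. there is an unshielded collider $u\to w\leftarrow v$ with $w\in A$;
3. there is an unshielded non-collider $u-w-v$ with $w\notin A$.

The *margin* $\mu_v(F,\Sigma)$ is the minimum of $|\rho_\Sigma(v,u\mid A)|$ over these tests, or $1$ if there are none.

For the second count, let $Z=S-\hat\Sigma_F$, and define the lack of fit on $W\subseteq V$ by

$$T(W)=\tfrac12\big\|(\hat\Sigma_F)_W^{-1/2}\,Z_W\,(\hat\Sigma_F)_W^{-1/2}\big\|_{\rm Fr}^2 .$$

**Definition 2 (Certificate).** Given constants $\kappa,\eta,R$, put $T_v=T(\Gamma_R(v))$.

- $F$ is *tame* if the spectrum of $\hat\Sigma_F$ lies in $[1/\kappa,\kappa]$ and $\|S_{\Gamma_1(v)}^{-1}\|\le\kappa$ for all $v$.
- A vertex $v$ is *weak* if $\mu_v(F,\hat\Sigma_F)^2<(\Delta+1)\lambda/\eta$.
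- A vertex $v$ is *noisy* if $T_v>(1-5\eta)\lambda$.

Set
$$\Phi(F)=\#\{\text{weak vertices}\}+\frac1\lambda\sum_{v\text{ noisy}}T_v .$$

All of these can be computed from the data in polynomial time.

**Theorem 1.** *Fix $\Delta,\kappa,\gamma\ge1$ and $0<\eta<1/10$. There are constants $R,C_0,n_0$ and $c>0$ such that, for every data set with $n\ge n_0$, every tame $F\in\mathcal D(\Gamma)$ and every $H\in\mathcal D(\Gamma)$,*
$$f(H)-f(F)\ \ge\ c\lambda\,\big(\mathrm{dist}(F,H)-C_0\Phi(F)\big).$$
*In particular, every global minimizer is within distance $C_0\Phi(F)$ of $F$.*

The proof is in Appendix A. Its main difficulty is to make the noise threshold approach $\lambda$ itself. A smaller constant multiple of $\lambda$ would not give the exponent $1/2$ for ordinary BIC.

### 3.2 The Algorithm

Algorithm 1 looks near a rough estimate for a DAG with a small certificate. It then searches the ball in which Theorem 1 places the optimum.

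> **Algorithm 1: Certified exact search**
>
> **Require:** $S$, $n$, $\Gamma$, and the constants of Theorem 1. If $n<n_0$, search exhaustively.
>
> 1. Let $t_n=(\log n)/\sqrt n$. Call $A\subseteq V\setminus\{u,v\}$ a *separator* of $u,v$ if it lies in $\Gamma(u)$ or in $\Gamma(v)$, and $|\rho_S(u,v\mid A)|\le t_n$. An undefined correlation counts as $1$.
> 2. Let $\mathcal Q$ contain the edges of $\Gamma$ that have no separator. For each unshielded triple $u-w-v$ of these edges, choose a separator of $u,v$ if there is one, and add the triple to $\mathcal Q$ if that separator omits $w$.
> 3. For $k=0,1,\dots,|\mathcal U|$, enumerate the patterns $F$ within distance $k$ of $\mathcal Q$. As soon as one is tame and has $C_0\Phi(F)<k+1$, **return** a best DAG within distance $k$ of $F$.
> 4. If no such $F$ is found, search exhaustively.

**Theorem 2.** *Fix $\Delta,K,\gamma$, $\alpha>0$ and $0<\varepsilon<1/2$. Run Algorithm 1 with $\eta=\varepsilon/8$ and $\kappa=2K(1+\Delta K)^2$.*

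*(a) On every input, it returns a global minimizer of $f$ over $\mathcal D(\Gamma)$.*

*(b) Suppose Assumptions 1 and 2 hold and $n\ge d^\alpha$. Put $k^*=d\,n^{-1/2+\varepsilon}$. With probability at least $1-\Pr(\|\Sigma\|>K)-Cn^{-\varepsilon/2}$, the running time is $\mathrm{poly}(d,n)\,d^{O(k^*)}$, and every global minimizer is within distance $k^*$ of $G$.*

The proof is in Appendix B. By (a), the algorithm inherits every statistical guarantee of A\*-SS, including those for unfaithful distributions. Part (b) allows $n<d$. If $n\ge d^{2+\delta}$ and $\varepsilon$ is small, then $k^*<1$. The algorithm then returns the true MEC, with a proof of its optimality, in polynomial time.

## 4 A Matching Lower Bound

### 4.1 Hardness with Random Parameters

The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$.

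Let $\mathscr G$ be the class of DAGs whose moral graph has degree at most $6$ and which satisfy $\|\Sigma\|\le K_0$ for all benchmark parameters. Here $K_0\ge6$ is a sufficiently large absolute constant.

**Theorem 3.** *Fix $\gamma\ge1$, $0<\alpha<2$ and $0<\varepsilon<1-\alpha/2$. Draw the parameters from the benchmark distribution, and take $n=\lceil d^\alpha\rceil$ samples. Let $\Gamma$ be the moral graph of $G$, which almost surely equals the support of $\Theta$.*

*(a) Under rETH, no randomized algorithm running in time $\exp(d^{1-\alpha/2-\varepsilon})$ finds a minimizer of $f$ with probability at least $2/3$ for all large $d$ and all $G\in\mathscr G$. This holds even if the algorithm is given $G$. Polynomial time is already ruled out if $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(b) Unconditionally, there are DAGs $G\in\mathscr G$ for which, with probability $1-o(1)$, every minimizer is at distance at least $d^{1-\alpha/2-\varepsilon}$ from $G$.*

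*Both statements also hold when $\Gamma$ is the true skeleton.*

The proof is in Appendix C. Together with Theorem 2 it gives the following.

**Corollary 1.** *Assume rETH, and consider the setting of Theorem 3. For $0<\alpha<2$, the infimum of the exponents $a$ for which exact search can be done in time $\exp(d^a)$ with high probability is $1-\alpha/2$. For $\alpha>2$, polynomial time suffices.*

**Remark 1.** Local A\* runs in polynomial time on bounded-degree super-structures. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it therefore cannot agree with A\*-SS with high probability throughout $\mathscr G$ when $\alpha<2$. This statement concerns growing $d$, not the limit $n\to\infty$ with $d$ fixed.

### 4.2 Approximate Violations of SUCF as Switches

Let $p$ and $q$ be independent parents of two adjacent children $a$ and $b$. SUCF requires that

$$\Theta_{pq}=\beta_{pa}\beta_{qa}\sigma_a^{-2}+\beta_{pb}\beta_{qb}\sigma_b^{-2}$$

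be nonzero. With probability of order $n^{-1/2}$ it is within sampling error of zero. The sample may then prefer to reverse $q\to a$ and $q\to b$, which creates a directed path from $p$ to $q$.

We group about $\sqrt n$ such *switches* into a module, so that every module gains almost the same amount from reversals. We then connect the modules so that reversals in two neighboring modules would close a directed cycle. Exact search must now find a nearly maximum independent set among about $d/\sqrt n$ modules. Acyclicity is also the source of hardness in [2]. Here the incentives to violate it arise by chance.

## 5 Conclusion

For sparse linear Gaussian models with random parameters, exact search within a sound super-structure costs roughly $\exp(d/\sqrt n)$, and the threshold for polynomial time is $n=d^{2+o(1)}$. The same quantity $d/\sqrt n$ governs the worst-case number of wrong adjacencies and v-structures in the optimum. Our upper bound uses bounded degree, bounded covariance and a given sound super-structure. The corresponding trade-off for unrestricted search, and for discrete data, remains open.

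# Appendices

## A Proof of Theorem 1

Fix a topological order of $H$, and let $\mathrm{pre}(v)$ be the set of predecessors of $v$. For any positive definite $\Sigma$, define the deviance

$$\mathrm{dev}_\Sigma(H)=\sum_v\log\Sigma_{v|\mathrm{pa}_H(v)}-\log\det\Sigma=\sum_v\log\frac{\Sigma_{v|\mathrm{pa}_H(v)}}{\Sigma_{v|\mathrm{pre}(v)}}. \tag{3}$$

It is nonnegative, and it vanishes exactly when $\Sigma$ is Markov to $H$. For each $u\in\mathrm{pre}(v)\setminus\mathrm{pa}_H(v)$, the term of $v$ in the last sum is at least $-\log(1-\rho^2)\ge\rho^2$, where $\rho=\rho_\Sigma(v,u\mid\mathrm{pa}_H(v))$.

Call $v$ *defective* if $(v,u,\mathrm{pa}_H(v))$ is a test of $F$ for some $u\in\mathrm{pre}(v)$. Let $s$ be the number of defective vertices, let $x$ be the number of adjacencies of $H$ absent from $F$, and put $m=x+s$. The *sites* are the defective vertices together with one endpoint of each of these $x$ edges. There are at most $m$ sites. Put

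$$E=\hat\Theta_H-\hat\Theta_F,\qquad J=\bigcup_{v\text{ a site}}\Gamma_2(v)\times\Gamma_2(v).$$

The first lemma combines the argument that restricted faithfulness implies SMR [16] with characteristic imsets [20].

**Lemma 1.**

*(i) Suppose $u,v$ are adjacent in $F$ but not in $H$, or are the ends of a triple that is unshielded in both DAGs and a collider in exactly one. If $u\in\mathrm{pre}(v)$, then $(v,u,\mathrm{pa}_H(v))$ is a test of $F$.*

*(ii) $|H|-|F|\ge x-\Delta s$ and $\mathrm{dist}(F,H)\le Cm$.*

*(iii) $E$ is supported on $J$.*

*Proof.* (i) The first case is immediate. In the second, since $u$ precedes $v$, the middle vertex belongs to $\mathrm{pa}_H(v)$ exactly when it is a non-collider in $H$, that is, a collider in $F$.

(ii) By (i), each adjacency of $F$ missing from $H$ has a defective endpoint. This gives the first bound. Also, every vertex set on which $F$ and $H$ induce different patterns contains a site: either the induced skeletons differ, or a common unshielded triple does. Each site lies in boundedly many elements of $\mathcal U$, which gives the second bound.

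(iii) Consider the sets contained in some $\Gamma_1(v)$. Möbius inversion on these sets gives $[S_A^{-1}]=\sum_{I\subseteq A}U_I$, with $U_I$ supported on $I\times I$. By (1), $\hat\Theta_H=\sum_I c_H(I)U_I$, where $c_H(I)$ is the indicator that some $v\in I$ has $I\subseteq\mathrm{fa}_H(v)$. By acyclicity there is at most one such $v$.

Suppose $F$ and $H$ induce the same pattern on $I$, and $v\in I\subseteq\mathrm{fa}_F(v)$. Let $w$ be a sink of the subgraph of $H$ induced on $I$. If $w$ were non-adjacent to another vertex $u\in I$, then $u\to v\leftarrow w$ would be a v-structure of $F$, and hence of $H$. This is impossible for a sink, so $c_H(I)=1$. By symmetry, equal patterns on $I$ give $c_F(I)=c_H(I)$.

Thus only sets containing a site contribute to $E$, and these sets have diameter at most two in $\Gamma$. ∎

Let $h(t)=t-\log(1+t)$. For a symmetric matrix $Y$, write $\tilde Y=\hat\Sigma_F^{1/2}Y\hat\Sigma_F^{1/2}$. Define

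$$\Psi=\operatorname{tr}h(\tilde E)=\operatorname{tr}(\hat\Sigma_F\hat\Theta_H)-d-\log\det(\hat\Sigma_F\hat\Theta_H).$$

Since $\langle S,E\rangle=0$, we have

$$f(H)-f(F)=\Psi+\langle Z,E\rangle+\lambda(|H|-|F|). \tag{4}$$

**Lemma 2.** *If $F$ is tame, then:*

*(i) $\Psi\ge\sum_{v\text{ defective}}\mu_v(F,\hat\Sigma_F)^2$;*

*(ii) $\Psi\ge c\|E\|_{\rm Fr}^2$;*

*(iii) $\Psi+\langle\tilde Y,\tilde E\rangle\ge-\operatorname{tr}h(\tilde Y)$ whenever $\|\tilde Y\|<1$.*

*Proof.* (i) $\Psi$ is twice the Kullback–Leibler divergence from $\mathcal N(0,\hat\Sigma_F)$ to a Gaussian that is Markov to $H$. The minimum of this quantity over all such Gaussians is $\mathrm{dev}_{\hat\Sigma_F}(H)$. Now apply (3).

(ii) Each vertex lies in at most $\Delta+1$ families, so (1) gives $\|\hat\Theta_H\|\le(\Delta+1)\kappa$. The eigenvalues of $\tilde E$ therefore lie in $(-1,C]$, where $h(t)\ge ct^2$. Finally, $\|\tilde E\|_{\rm Fr}\ge\|E\|_{\rm Fr}/\kappa$.

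(iii) The left side minus the right side equals $\operatorname{tr}U-d-\log\det U$ for $U=(I+\tilde Y)(I+\tilde E)$. This is nonnegative because $U$ has positive eigenvalues. ∎

**Lemma 3.** *For suitable $R$ and $n_0$, every tame $F$ satisfies*
$$(1-\eta)\Psi+\langle Z,E\rangle\ \ge\ -(1-\eta)\lambda m-\frac C\eta\sum_{v\text{ noisy}}T_v .$$

*Proof.* In this proof $C$ depends only on $\Delta$ and $\kappa$. We use two properties of $T$. First, $\|Z_W\|_{\rm Fr}^2\le2\kappa^2T(W)$. Second, $T$ is monotone in $W$, because $2T(W)$ is the squared Frobenius norm of the compression of $\hat\Sigma_F^{-1/2}Z\hat\Sigma_F^{-1/2}$ to the subspace $\hat\Sigma_F^{1/2}\mathbb R^W$.

*Step 1: clusters.* Let $\delta>0$ and an integer $\ell$ be constants, to be chosen at the end. The entries of $\hat\Theta_F$ vanish beyond distance two in $\Gamma$. As in [5], we approximate its inverse by a polynomial. Truncating the series $\hat\Sigma_F=\kappa^{-1}\sum_{j\ge0}(I-\hat\Theta_F/\kappa)^j$ gives a matrix within $\delta$ of $\hat\Sigma_F$ in operator norm, whose entries vanish beyond some distance $r=r(\delta,\kappa)$. Set $R=2\ell(r+4)+2$.

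Link two sites if their distance is at most $r+4$, and call the connected components *clusters*. For a cluster $Q$, let $W_Q=\bigcup_{v\in Q}\Gamma_2(v)$. These sets are pairwise more than $r$ apart. Let $W$ be their union. The truncated matrix is block diagonal on $W$, so $(\hat\Sigma_F)_W$ is within $2\delta$ of its own block diagonal part.

Call $Q$ *quiet* if it has at most $\ell$ sites and at least one of them is not noisy. In that case $T(W_Q)\le(1-5\eta)\lambda$ by monotonicity.

*Step 2: quiet clusters.* Define

$$Y=\sum_{Q\text{ quiet}}\big[(\hat\Sigma_F)_{W_Q}^{-1}Z_{W_Q}(\hat\Sigma_F)_{W_Q}^{-1}\big],\qquad Z^0=\sum_{Q\text{ quiet}}[Z_{W_Q}],\qquad Z'=\hat\Sigma_FY\hat\Sigma_F .$$

Then $\|Y\|\le C\sqrt\lambda$ and $\|Y\|_{\rm Fr}^2\le C\lambda m$. Replacing $(\hat\Sigma_F)_W$ by its block diagonal part turns $Z'_W$ into $Z^0_W$. Hence

$$\|Z'_W-Z^0_W\|_{\rm Fr}\le4\kappa\delta\|Y\|_{\rm Fr}. \tag{5}$$

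Since $\langle Y,Z^0\rangle=2\sum_{Q\text{ quiet}}T(W_Q)$, it follows that

$$\tfrac12\|\tilde Y\|_{\rm Fr}^2=\tfrac12\langle Y,Z'\rangle\le(1-5\eta+C\delta)\lambda m .$$

Apply Lemma 2(iii) to $Y/(1-2\eta)$, noting that $\langle\tilde Y,\tilde E\rangle=\langle Z',E\rangle$. For large $n$, the eigenvalues of $\tilde Y/(1-2\eta)$ are small enough that $h(t)\le(1+\eta)t^2/2$. Therefore

$$(1-2\eta)\Psi+\langle Z',E\rangle\ge-\frac{1+\eta}{1-2\eta}(1-5\eta+C\delta)\lambda m\ge-(1-2\eta+C\delta)\lambda m. \tag{6}$$

*Step 3: the other clusters.* In a non-quiet cluster with at most $\ell$ sites, choose any site as its *center*. This center is noisy.

In a cluster $Q$ with more than $\ell$ sites, choose a maximal set of centers that are pairwise more than $2\ell$ links apart. The balls of $\ell$ links around them are disjoint, and each contains more than $\ell$ sites. So $Q$ has at most $|Q|/\ell$ centers.

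In both cases, every site $v$ of the cluster has $\Gamma_2(v)\subseteq\Gamma_R(w)$ for some center $w$. On $J$, the matrix $Z-Z^0$ vanishes on quiet clusters and equals $Z$ on the others. Together with (5), this gives

$$\sum_{(u,v)\in J}(Z-Z')_{uv}^2\le C\delta^2\lambda m+C\sum_{w\text{ a center}}T_w\le C\Big(\delta^2+\frac1\ell\Big)\lambda m+C\sum_{v\text{ noisy}}T_v .$$

By Lemma 1(iii), Lemma 2(ii) and completing the square,

$$\eta\Psi+\langle Z-Z',E\rangle\ge-\frac C\eta\Big(\delta^2+\frac1\ell\Big)\lambda m-\frac C\eta\sum_{v\text{ noisy}}T_v. \tag{7}$$

Choose $\delta$ and $\ell$ so that $C\delta+C(\delta^2+1/\ell)/\eta\le\eta$, and add (6) and (7). ∎

**Proof of Theorem 1.** Let $b$ be the number of weak vertices. Lemma 2(i) gives $\eta\Psi\ge(\Delta+1)\lambda(s-b)$. Substituting this, Lemma 1(ii) and Lemma 3 into (4) yields

$$f(H)-f(F)\ge\eta\lambda m-(\Delta+1)\lambda b-\frac C\eta\sum_{v\text{ noisy}}T_v .$$

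The theorem follows because $\mathrm{dist}(F,H)\le Cm$. ∎

## B Proof of Theorem 2

We first bound the probability that a margin is small, and then the probability that a vertex is noisy.

**Lemma 4.** *For $0<\theta<1$, every vertex $v$ and every $t>0$,*
$$\Pr\big(\|\Sigma\|\le K,\ \mu_v(G,\Sigma)\le t\big)\le Ct^\theta .$$

*Proof.* There are boundedly many tests $(v,u,A)$ at $v$. Write $vA$ for $A\cup\{v\}$. When $\|\Sigma\|\le K$, we have $|\rho_\Sigma(v,u\mid A)|\ge c|\det\Sigma_{vA,uA}|$. By Markov's inequality, it suffices to prove $\mathbb E|\det\Sigma_{vA,uA}|^{-\theta}\le C$.

If $\xi$ has density at most $K$, then $\mathbb E|\xi+b|^{-\theta}\le1+2K/(1-\theta)$ for every $b$. Suppose a polynomial $P$ is affine in each of $k$ independent variables of this kind, and their full product has coefficient $a$. Induction on $k$ gives

$$\mathbb E|P|^{-\theta}\le C^k|a|^{-\theta}. \tag{8}$$

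We expand the minor as in [21]. Let $\Lambda_{ji}$ be the total weight of the directed paths from $i$ to $j$ in $G$. The Cauchy–Binet formula gives

$$\det\Sigma_{vA,uA}=\sum_{|I|=|A|+1}a_I\prod_{i\in I}\sigma_i^2,\qquad a_I=\det\Lambda_{vA,I}\,\det\Lambda_{uA,I}.$$

Apply (8) to the variances indexed by $I$, conditioning on all other parameters. It remains to find one set $I$ with $\mathbb E|a_I|^{-\theta}\le C$.

For $i,j\notin A'$, let $\pi(i,j;A')$ be the total weight of the directed paths from $i$ to $j$ that avoid $A'$, with $\pi(i,i;A')=1$. The Lindström–Gessel–Viennot lemma [8, 21] expresses a minor of $\Lambda$ as a signed sum over vertex-disjoint path systems. It gives $\det\Lambda_{jA',iA'}=\pm\pi(i,j;A')$. Up to exchanging $u$ and $v$, there are four cases.

| Test | $I$ | $\pm a_I$ |
|---|---|---|
| $u\to v$ | $uA$ | $\pi(u,v;A)$ |
| $u\to w\to v$, $w\notin A$ | $uA$ | $\pi(u,v;A)$ |
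| $u\leftarrow w\to v$, $w\notin A$ | $wA$ | $\pi(w,u;A)\,\pi(w,v;A)$ |
| $u\to w\leftarrow v$, $A=wA'$ | $uvA'$ | $\pi(u,w;vA')\,\pi(v,w;uA')$ |

In the first case, the expression is $\beta_{uv}$ plus terms free of $\beta_{uv}$. In the second, it is affine in each of $\beta_{uw}$ and $\beta_{wv}$, and their product has coefficient one. So (8) applies in both cases.

In the last two cases, each factor is the weight of its direct edge plus terms free of that weight. The first factor does not involve the direct edge of the second; in the third case, we ensure this by letting $u$ precede $v$ in $G$. Integrate over the direct edge of the second factor, and then over that of the first. ∎

Now condition on parameters with $\|\Sigma\|\le K$. Since $\|\Theta\|\le K(1+\Delta K)^2$, the spectrum of $\Sigma$ lies in $[2/\kappa,\kappa/2]$. Since $d\le n^{1/\alpha}$, Bernstein's inequality and a union bound show that

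$$\mathcal E=\Big\{\max_{u,v}|S_{uv}-\Sigma_{uv}|\le C\sqrt\lambda\Big\} \tag{9}$$

has probability at least $1-1/n$, for a suitable $C$ and large $n$.

**Lemma 5.** *Take $F=G$ and $n$ large. On $\mathcal E$, the DAG $G$ is tame, $\|\hat\Sigma_G-\Sigma\|\le C\sqrt\lambda$, and $T_v\le C\lambda$ for all $v$. Moreover,*
$$\Pr(\mathcal E\text{ holds and }v\text{ is noisy})\le Cn^{-1/2+4\eta}.$$

*Proof.* Formula (1) for $G$, with $\Sigma$ in place of $S$, gives $\Theta$. On $\mathcal E$, each row of $\hat\Theta_G-\Theta$ has boundedly many nonzero entries, each of size $O(\sqrt\lambda)$. Its operator norm is thus $O(\sqrt\lambda)$, and the first assertions follow.

Let $\Xi=\Sigma^{-1/2}S\Sigma^{-1/2}-I$. Let $P_A=\Sigma^{1/2}[\Sigma_A^{-1}]\Sigma^{1/2}$ be the orthogonal projection onto $\Sigma^{1/2}\mathbb R^A$. On symmetric matrices, define

$$\Pi=\sum_v\Pi_v,\qquad \Pi_v(U)=P_{\mathrm{fa}_G(v)}UP_{\mathrm{fa}_G(v)}-P_{\mathrm{pa}_G(v)}UP_{\mathrm{pa}_G(v)}.$$

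Write $P_{\mathrm{fa}_G(v)}-P_{\mathrm{pa}_G(v)}=e_ve_v^\top$. Then $\Pi_v$ is the orthogonal projection onto the matrices $e_vy^\top+ye_v^\top$ with $y$ in the range of $P_{\mathrm{fa}_G(v)}$. By the Markov property, $e_v$ is orthogonal to the range of $P_{\mathrm{fa}_G(u)}$ whenever $u$ precedes $v$ in $G$. So the $\Pi_v$ have mutually orthogonal ranges, and $\Pi$ is an orthogonal projection.

Expand the inverses in (1) to first order. On $\mathcal E$, sparsity again bounds the remainder in operator norm:

$$\Sigma^{1/2}\hat\Theta_G\Sigma^{1/2}=I-\Pi\Xi+O(\lambda),\qquad\|\Pi\Xi\|=O(\sqrt\lambda).$$

Inverting gives $\Sigma^{-1/2}Z\Sigma^{-1/2}=\Xi-\Pi\Xi+O(\lambda)$. The set $W=\Gamma_R(v)$ has bounded size, so

$$\sqrt{2T_v}=\|P_W(\Xi-\Pi\Xi)P_W\|_{\rm Fr}+O(\lambda).$$

Take an $\eta$-net of bounded size in the unit sphere of the symmetric matrices with $U=P_WUP_W$. If $\mathcal E$ holds and $v$ is noisy, some $U$ in the net satisfies

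$$\langle U-\Pi U,\Xi\rangle\ge t,\qquad t=(1-\eta-o(1))\sqrt{2(1-5\eta)\lambda}.$$

The eigenvalues $u_j$ of $U-\Pi U$ satisfy $\sum_ju_j^2\le1$. The moment generating function of the chi-squared distribution gives

$$\log\mathbb E\exp\Big(\frac{tn}2\langle U-\Pi U,\Xi\rangle\Big)=\frac n2\sum_jh(-tu_j)\le(1+O(t))\frac{nt^2}4 .$$

By the Chernoff bound, each net point contributes probability at most $\exp(-(1-o(1))nt^2/4)$. Since $\gamma\ge1$, this is at most $n^{-1/2+4\eta}$. A union bound over the net completes the proof. ∎

**Proof of Theorem 2.** Part (a) follows from Theorem 1.

For (b), we may assume $n$ is large. Work on the event that $\|\Sigma\|\le K$ and $\mathcal E$ holds. Partial correlations of bounded order computed from $S$, $\hat\Sigma_G$ and $\Sigma$ then differ by $O(\sqrt\lambda)=o(t_n)$.

Call $v$ *bad* if $\mu_v(G,\Sigma)\le2t_n$. Every vertex that is weak for $G$ is bad. Moreover, $\mathcal Q$ correctly classifies each element of $\mathcal U$ that contains no bad vertex:

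- A pair that is non-adjacent in $G$ has a separator, namely the parent set of its later member.
- An adjacent pair has none, because every candidate set gives a test.
- A separator of the ends of an unshielded triple does not give a test, so it omits the middle vertex exactly when that vertex is a collider.

By Lemma 4 with $\theta=1-\eta$, and by Lemma 5, the expectation of $\mathrm{dist}(\mathcal Q,G)+C_0\Phi(G)$ restricted to our event is at most $Cd\,n^{-1/2+\varepsilon/2}$. By Markov's inequality, this quantity is at most $k^*$ except with probability $Cn^{-\varepsilon/2}$.

When it is at most $k^*$, the pattern of $G$ qualifies in step 3 at $k=\lfloor k^*\rfloor$, so the algorithm stops no later. It examines $d^{O(k^*)}$ sets, each in polynomial time. Theorem 1 with $F=G$ gives the bound on the distance. ∎

## C Proof of Theorem 3

We use a standard consequence of the sparsification lemma [9], the PCP theorem with quasilinear length [6], and the reductions of [15].

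**Fact.** *There are constants $\Delta_0$ and $\zeta\in(0,1)$ for which the following task is NP-hard: given an $N$-vertex graph of maximum degree at most $\Delta_0$, find an independent set of at least $1-\zeta$ times the maximum size. Under rETH, no bounded-error algorithm performs this task in time $\exp(N^{1-\varepsilon'})$, for any $\varepsilon'>0$.*

Let $\mathcal R$ be such a graph, without isolated vertices, and suppose $N\le d^{1-\alpha/2-\varepsilon/2}$. Put

$$M=\lceil\sqrt n\log^3n\rceil,\qquad L=\lceil15\log n\rceil .$$

All statements below are for large $d$, and they hold for either choice of $\Gamma$.

### C.1 Construction

We build $G$ from four types of *parts*. The vertices named $i$ are inputs, those named $o$ are outputs, and both are called *ports*.

- **Wire:** $i\to o$.
- **Fork:** $i\to z$, $z\to o_1$, $z\to o_2$.
- **Merge:** $i_1\to a\to z$, $i_2\to b\to z$, $z\to o$.
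- **Switch:** $i\to p$; the four edges from $\{p,q\}$ to $\{a,b\}$; $a\to b$; $q\to z$; $q\to w_1\to w_2\to w_3\to w_4\to z$; and $z\to o$.

Parts are joined by identifying an output of one with an input of another. The shared vertex is a *junction*. Consecutive parts other than wires are separated by two wires, unless more are specified.

Each vertex $u$ of $\mathcal R$ has a *module* containing $M$ switches.

- On its *output side*, a tree of merges joins the $M$ switch outputs into one line. A tree of forks then sends one line to each neighboring module.
- On its *input side*, a tree of merges joins the lines arriving from the neighbors. A tree of forks splits the result into $M$ lines. Each runs through a *delay line* of $L$ wires to the input of a switch.

There are $O(NML)=o(d)$ vertices, and we add isolated vertices to reach $d$. No switch has a directed path from $i$ to $o$, so $G$ is acyclic. The moral graph has degree at most $6$. Each port has degree one in the moral graph of its part.

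Within a part, the total absolute weight of the paths from one input to all outputs, or from all inputs to one output, is at most $1.28$. Two wires multiply this by at most $0.64$, and $1.28\cdot0.64<1$. Summing geometric series shows that the path matrix $\Lambda$ has bounded absolute row and column sums. Hence $\|\Sigma\|\le K_0$ and $G\in\mathscr G$. In particular, the event $\mathcal E$ of (9) has probability $1-o(1)$.

The two inputs of a merge have disjoint sets of ancestors, and no vertex of a part is a proper ancestor of one of its inputs. The marginal distribution on a part $P$ is therefore a linear Gaussian model on its own DAG $G_P$. Its parameters lie in a compact set $\mathcal K_P$: the input variances are in $[1,K_0]$, and all other parameters are in the benchmark ranges.

### C.2 Structure of the Optimum

The parts partition the edges of $\Gamma$. A *configuration* of $P$ is a DAG on $P$ that uses only these edges. Each $H\in\mathcal D(\Gamma)$ induces a configuration $H_P$. A configuration is

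- *regular* if some distribution with parameters in $\mathcal K_P$ is Markov to it;
- *aligned* if every port edge is present and oriented as in $G$;
- *conducting*, for a switch, if it has a directed path from $i$ to $o$.

Put $f_P(H_P)=\sum_{v\in P}\log\big(S_{v|\mathrm{pa}_{H_P}(v)}/S_{vv}\big)+\lambda|H_P|$.

**Lemma 6.** *We have*
$$f(H)=\sum_v\log S_{vv}+\sum_Pf_P(H_P)+\sum_j\tau_j,$$
*where the last sum is over the junctions that are colliders in $H$. On $\mathcal E$, each $\tau_j\ge c$. Also on $\mathcal E$, the difference $f_P(H_P)-f_P(G_P)$ is at least $-C\lambda$, and is at least $c$ if $H_P$ is not regular.*

*Proof.* A vertex has parents in two parts only if it is a junction $j$ whose two neighbors $j^-$ and $j^+$ both point to it. The identity thus holds with

$$\tau_j=\log\frac{S_{j|\{j^-,j^+\}}\,S_{jj}}{S_{j|j^-}\,S_{j|j^+}}=\log\frac{1-\rho_S(j^-,j^+\mid j)^2}{1-\rho_S(j^-,j^+)^2}.$$

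In $G$ we have $j^-\to j\to j^+$, and neither $j$ nor $j^+$ has another parent. Under $\Sigma$, the partial correlation above is therefore zero, while the marginal correlation is bounded away from zero. Hence $\tau_j\ge c$ on $\mathcal E$.

Next, $f_P(H_P)-f_P(G_P)=\mathrm{dev}_{S_P}(H_P)-\mathrm{dev}_{S_P}(G_P)+O(\lambda)$. The deviance of $G_P$ is smooth and attains its minimum, zero, at $\Sigma_P$. So

$$\mathrm{dev}_{S_P}(G_P)=O(\|S_P-\Sigma_P\|^2), \tag{10}$$

which is $O(\lambda)$ on $\mathcal E$. The deviance of $H_P$ is nonnegative. If $H_P$ is not regular, its deviance is positive throughout the compact set $\mathcal K_P$, and hence at least $c$ at $S_P$. The constants are uniform because there are finitely many types of configuration. ∎

**Lemma 7.** *Let $H_P$ be regular.*

*(i) Every port edge is present.*

*(ii) If $P$ is not a switch, an input that is a source of $H_P$ has a directed path to every output.*

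*(iii) If $P$ is a switch, then $H_P$ contains $z\to o$.*

*Proof.* Fix a distribution from $\mathcal K_P$ that is Markov to $H_P$. Each port is correlated with its only possible neighbor, which gives (i). Outside switches, each input is correlated with each output. A source is independent of its non-descendants, which gives (ii).

For (iii), delete the edges of $H_P$ whose regression coefficient is zero. The resulting DAG is still regular. Applying (2) to it shows two things:

1. A pair with a nonzero precision entry is adjacent or has a common child.
2. If a pair is non-adjacent in the moral graph of $G_P$ and has exactly one common neighbor there, that neighbor is not a common child.

The moral graph of $G_P$ contains the chordless cycle $q,w_1,w_2,w_3,w_4$. By (2) applied to $G_P$, all five edges of this cycle have nonzero precision entries. Only $qw_4$ lies in a triangle, and the third vertex of that triangle is $z$.

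Suppose $o\to z$. By statement 2, $z$ has no other parent. By statement 1, all five edges of the cycle are then present. An acyclic orientation of a cycle has a collider, and this contradicts statement 2. ∎

For a switch $P$, consider only regular aligned configurations, and define its *gain* by

$$g_P=\min_{\text{non-conducting}}f_P-\min f_P .$$

The configuration $G_P$ is regular, aligned and non-conducting. So Lemma 6 gives $0\le g_P\le C_1\lambda$ on $\mathcal E$, for some constant $C_1\ge1$. Let $g_u$ be the total gain of the switches in module $u$. Let $\mathcal I(H)$ be the set of modules in which $H$ has a conducting switch.

**Lemma 8.** *On $\mathcal E$, if $H$ minimizes $f$, then $\mathcal I(H)$ is an independent set of $\mathcal R$ of maximum total gain.*

*Proof.* We first show that $H$ has no *faults*, meaning parts that are not regular or junctions that are colliders. Suppose it has $k$ faults. Mark a module if it or one of its neighbors contains a fault, counting a shared junction in both modules. At most $2(\Delta_0+1)k$ modules are marked.

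In a module without faults, Lemma 7(iii) orients the output edge of every switch as in $G$. Parts (i) and (ii), with the absence of junction colliders, carry this orientation through the whole output side. If the neighboring modules are also free of faults, the same reasoning carries it through the input side to the switches. Thus every part of an unmarked module is aligned.

Form $H'$ by replacing $H_P$ with $G_P$ in all marked modules. Every part of $H'$ is aligned. A directed cycle in $H'$ cannot lie in a single part, so it crosses parts from input to output. It must therefore cross a conducting switch in each module that it traverses. Such a cycle avoids the marked modules, and so would be a cycle of $H$. Hence $H'$ is a DAG.

A module has $O(ML)$ parts, so Lemma 6 gives
$$f(H')-f(H)\le-ck+C\lambda MLk .$$
Since $\lambda ML\to0$, optimality forces $k=0$. All parts of $H$ are therefore regular and aligned.

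Now take any family of regular aligned configurations. By Lemma 7(ii), each switch output has a directed path to every switch input in the neighboring modules. It can reach no other switch without first crossing one of these. The union of the configurations is therefore acyclic exactly when the modules with conducting switches form an independent set.

By Lemma 6, the score of such a union is additive over parts. Let $f_0$ be the best score with no conducting switch. For an independent set $I$, the best score with conducting switches confined to $I$ is $f_0-\sum_{u\in I}g_u$. The lemma follows. ∎

### C.3 The Gain of a Switch

For a switch $P$, set the first weight of its delay line to zero, keeping all other parameters and all noises unchanged. Let $S'_P$ be the resulting sample covariance on $P$. The matrices $S'_P$ of different switches are independent and identically distributed, since they are the same function of disjoint sets of parameters and noises.

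Each variable in $P$ changes by $O(0.8^L)$ times the variable at the start of the delay line. On $\mathcal E$, the Cauchy–Schwarz inequality gives $\|S_P-S'_P\|=O(n^{-3})$.

Let $g'_P$ be the gain computed from $S'_P$, truncated at $C_1\lambda$. The gain is Lipschitz on compact sets of positive definite matrices. So on $\mathcal E$,

$$|g_P-g'_P|=O(n^{-3}). \tag{11}$$

**Lemma 9.** $\mathbb E\,g'_P\ge c\,n^{-3/2}$.

*Proof.* We show that $g'_P\ge2/n$ with probability at least $c/\sqrt n$. All scores in this proof are computed from $S'_P$. Let

$$\psi=\beta_{pa}\beta_{qa}\sigma_b^2+\beta_{pb}\beta_{qb}\sigma_a^2 ,$$

and let $G_P^*$ be $G_P$ with $q\to a$ and $q\to b$ reversed. This configuration is aligned and conducting. When $\psi=0$, formula (2) on $\{i,p,q,a,b\}$ shows that $q$ is independent of $\{i,p\}$ given $\{a,b\}$. Also, $i$ is always independent of $\{a,b\}$ given $p$. So the distribution is Markov to $G_P^*$ when $\psi=0$.

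*Step 1: favorable parameters.* Let $\omega$ collect the parameters of the part other than $\beta_{pa}$, including the input variance. The input variance is $\sigma_i^2$ plus an independent term. Hence $\omega$ has a density on a fixed compact set, bounded uniformly in $n$.

The equation $\psi=0$ has the solution $\beta_{pa}=\beta^*(\omega)=-\beta_{pb}\beta_{qb}\sigma_a^2/(\beta_{qa}\sigma_b^2)$. This lies in $[0.3,0.7]$ with a fixed positive probability. In particular, $G_P^*$ is regular.

Consider a test of $G_P$ for a pair other than $\{p,q\}$. We claim that its covariance minor does not vanish identically after substituting $\beta_{pa}=\beta^*(\omega)$. The polynomial $\psi$ has degree one in $\beta_{pa}$, with coprime coefficients, so otherwise $\psi$ would divide the minor. Now keep only the one or two edge weights that define the test, and set all others to zero. Then $\psi=0$, while the minor is nonzero. This proves the claim.

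These finitely many minors thus vanish only on a null set of $\omega$. Since the density of $\omega$ is bounded, with probability at least $c$ we have $\beta^*\in[0.3,0.7]$ and all the minors at least $c$ in absolute value at $\beta_{pa}=\beta^*$. Given such an $\omega$, the event $|\beta_{pa}-\beta^*|\le n^{-1/2}$ has probability at least $c/\sqrt n$.

Fix parameters of this kind. Then $\psi=O(n^{-1/2})$, and every test for a pair other than $\{p,q\}$ has partial correlation bounded away from zero.

*Step 2: with probability $1-o(1)$, $G_P$ is a best aligned non-conducting configuration.* By (10), the sample deviance of $G_P$ is of order $1/n$ in probability, which is $o(\lambda)$. So configurations with more edges than $G_P$ have a worse score. By Lemma 1(i) and (3), so do configurations that omit an adjacency of $G_P$, or that change the collider status of a common unshielded triple whose ends are not $\{p,q\}$.

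Any remaining aligned configuration has the skeleton of $G_P$. The edge $i\to p$ forces $p\to a$ and $p\to b$. An edge $a\to q$ or $b\to q$ would force $q\to z$, and with $z\to o$ the configuration would conduct. A non-conducting one therefore has $q\to a$ and $q\to b$. It then has the pattern of $G_P$, and the same score.

*Step 3: with probability at least $c$, $G_P^*$ is better than $G_P$.* Let $\hat\rho_0$ be the sample correlation of $p$ and $q$, and let $\hat\rho_1$ be their sample partial correlation given $\{a,b\}$. Factoring the determinant on $\{p,q,a,b\}$ in the two orders gives

$$f_P(G_P)-f_P(G_P^*)=-\log(1-\hat\rho_0^2)+\log(1-\hat\rho_1^2).$$

The population values of $\hat\rho_0$ and $\hat\rho_1$ are $0$ and $O(n^{-1/2})$.

Regard the two correlations as functions of the covariance matrix on these four variables, and let $\Theta$ here denote its inverse. At $\psi=0$ their gradients are linearly independent. Indeed, the first gradient is nonzero and supported on the entry $pq$. The $bb$ entry of the second is a nonzero multiple of $\Theta_{pb}\Theta_{qb}\ne0$.

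Every sequence of favorable parameters has a subsequence along which the parameters and $\sqrt n\,\psi$ converge. Along it, the central limit theorem and the delta method show that $\sqrt n(\hat\rho_0,\hat\rho_1)$ tends to a nondegenerate Gaussian. So, uniformly over favorable parameters, the event $\{n\hat\rho_0^2>4,\ n\hat\rho_1^2<1\}$ has probability at least $c$. On this event the score difference is at least $2/n$.

Combining the three steps proves the lemma. ∎

### C.4 Completing the Proof

Within a module, the $M$ variables $g'_P$ are independent and lie in $[0,C_1\lambda]$. Their sum has the same mean $\bar g$ in every module, and Lemma 9 gives $\bar g/\lambda\ge c\log^2n$. By the Chernoff bound, the sum lies in $(1\pm\zeta/4)\bar g$ except with probability $2\exp(-c\log^2n)$.

Take a union bound over the $N\le n^{1/\alpha}$ modules, and use (11). With probability $1-o(1)$, the event $\mathcal E$ holds and every $g_u$ lies in $(1\pm\zeta/2)\bar g$. By Lemma 8, every minimizer $H$ then yields an independent set $\mathcal I(H)$ of at least $1-\zeta$ times the maximum size.

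*(a)* Given $\mathcal R$, let $d=\lceil N^{1/(1-\alpha/2-\varepsilon/2)}\rceil$. In time polynomial in $N$, build $G$ and $\Gamma$ and draw the parameters and the sample. Run the supposed algorithm and output $\mathcal I(H)$. This succeeds with probability at least $2/3-o(1)$, which repetition amplifies.

Finite precision is harmless. The argument uses $S$ only through (9) and its $O(n^{-3})$ closeness to the matrices $S'_P$, so it also applies to data rounded to $O(\log n)$ bits.

A running time of $\exp(d^{1-\alpha/2-\varepsilon})$ gives total time $\exp(N^{1-\varepsilon'})$ for some $\varepsilon'>0$, which contradicts rETH by the Fact. A polynomial running time gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

*(b)* Let $\mathcal R$ be a perfect matching on $N=2\lfloor d^{1-\alpha/2-\varepsilon/2}/2\rfloor$ vertices. With probability $1-o(1)$, every minimizer has at least $(1-\zeta)N/2$ conducting switches.

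A configuration with the pattern of $G_P$ contains $p\to a\leftarrow q$ and $p\to b\leftarrow q$, and has no edge between $p$ and $q$. It therefore does not conduct. So each conducting switch contributes a different element to the symmetric difference of the patterns, and $\mathrm{dist}(G,H)\ge d^{1-\alpha/2-\varepsilon}$ for large $d$. ∎
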